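# How Many Distributions Does Isotonic Distributional Regression Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression assigns a distribution function to each of $n$ ordered covariate values, but many of these functions coincide. We determine the order of the number of different ones. For independent and identically distributed continuous responses it is $\log^4 n$, and no continuous stochastically ordered model has a smaller expected number. For regular models with a strictly monotone trend it is $n^{1/3}\log^2 n$. A general upper bound has three regimes, depending on the tails of the conditional distributions, and each of them is attained.

**Keywords:** Concave majorant, degrees of freedom, dynamical random walk, monotone regression, stochastic order

**AMS subject classifications:** 62G08, 62G30, 60G50

## 1 Introduction

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent responses at covariate values $x_1<\dots<x_n$, with continuous distribution functions $F_1\ge\dots\ge F_n$. For $\boldsymbol z\in\mathbb R^n$, let $A(\boldsymbol z)$ be the Euclidean projection of $\boldsymbol z$ onto $\{\boldsymbol f: f_1\ge\dots\ge f_n\}$. Isotonic distributional regression (Mösching and Dümbgen, 2020; Henzi, Ziegel and Gneiting, 2021) is the estimator
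$$
\hat F_i(y):=A_i(\boldsymbol z(y)),\qquad z_i(y):=1_{[Y_i\le y]} .
$$
We ask for the size of
$$
D_n:=\#\{\hat F_1,\dots,\hat F_n\}.
$$
This is the number of different predictive distributions at the design points. Since these distributions are stochastically ordered, it is also the number of different fitted means.

The question comes from the abridged pool-adjacent-violators algorithm of Henzi, Mösching and Dümbgen (2022). That algorithm maintains the partition of $\{1,\dots,n\}$ into level sets of $A(\boldsymbol z(y))$ while $y$ increases, splitting and pooling blocks as it goes. Thus $D_n-1$ is the number of positions at which one of its successive partitions has a boundary. Our results cover both simulation models of that paper. For instance, for a bivariate Gaussian sample with fixed correlation $\rho$,
$$
\mathbb E D_n\asymp\begin{cases}\log^4 n&\text{if }\rho=0,\\ n^{1/3}\log^2 n&\text{if }0<\rho<1.\end{cases}
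$$

Earlier work counts the level sets of a single fit. Their expected number is of order $\log n$ for i.i.d. continuous data (Sparre Andersen, 1954), and $O(n^{1/3})$ for a bounded monotone signal with Gaussian errors (Meyer and Woodroofe, 2000). Dai et al. (2020) bound the probability of a jump at a given position. For binary vectors the worst case has order $n^{2/3}$ (Dimitriadis et al., 2023; Rossellini et al., 2026). Summing such bounds over the $n$ relevant thresholds does not improve on $D_n\le n$, and we are not aware of a previous study of $D_n$.

The additional factor $\log^2 n$ has the following origin. A boundary between two long blocks has competitors at about $\log n$ different distance scales. As a result, it typically disappears when the probability level of the threshold changes by a relative amount of order $1/\log^2 n$. Under independence there are about $\log n$ boundaries at each threshold and about $\log n$ dyadic ranges of probability levels, which explains the exponent four.

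Section 2 makes this precise through estimates for a family of coupled random walks. Section 3 derives upper and lower bounds for $D_n$ and applies them to specific regression models.

## 2 Some facts about breaks and random walks

Let $B_k(y)$ be the event that $\hat F_k(y)>\hat F_{k+1}(y)$. We call $k$ a *break* if $B_k:=\bigcup_yB_k(y)$ occurs, so
$$
D_n=1+\sum_{k=1}^{n-1}1_{B_k}.
$$
We write $Y_i=F_i^{-1}(U_i)$ with independent uniform variables $U_1,U_2,\dots$ on $(0,1)$. Then $z_i(y)=1_{[U_i\le F_i(y)]}$. Put
$$
S_d(t):=\sum_{i=1}^d\bigl(1_{[U_i\le t]}-t\bigr),\qquad 0\le t\le1 .
$$
The letters $c,C$ denote positive constants which may change from line to line. Until Section 3.2 they depend only on the parameters $K,\gamma,\delta$, where these occur.

**Fact 1** (see Robertson, Wright and Dykstra, 1988). Let $\bar z_{a:b}$ be the average of $z_a,\dots,z_b$. Then
$$
A_j(\boldsymbol z)=\min_{a\le j}\max_{b\ge j}\bar z_{a:b}=\max_{b\ge j}\min_{a\le j}\bar z_{a:b}.
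$$
Moreover, $A(\boldsymbol z)$ consists of the slopes of the least concave majorant of the partial sums of $\boldsymbol z$. Hence $A_k(\boldsymbol z)>A_{k+1}(\boldsymbol z)$ if and only if
$$
\min_{a\le k}\bar z_{a:k}>\max_{b>k}\bar z_{k+1:b}.\tag{1}
$$

In particular, $B_k(y)$ implies $U_k\le F_k(y)$. Inequality (1) persists if components $z_i$ with $i\le k$ are increased, or components with $i>k$ are decreased. It also persists if components other than $z_k,z_{k+1}$ are removed from either end. So if the sample is cut into consecutive groups which are fitted separately, $D_n$ is at most the sum of the corresponding numbers for the groups.

**Fact 2** (Abramson and Pitman, 2011, Theorem 1). Let $z_1,\dots,z_n$ be i.i.d., possibly discrete. Take an independent uniform random permutation of $\{1,\dots,n\}$, replace each $z_i$ by the average of $\boldsymbol z$ over the cycle containing $i$, and sort the result decreasingly. The vector obtained has the same distribution as $A(\boldsymbol z)$.

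**Fact 3.** Let $0\le a\le b\le1$, $\mu:=m(b-a)$ and $W:=\max_{d\le m}\sup_{t\in[a,b]}|S_d(t)-S_d(a)|$. Then
$$
\mathbb EW^2\le C\mu,\qquad \mathbb EW^4\le C(\mu+\mu^2).
$$
Furthermore, $\mathbb E\sup_{d\ge m}(S_d(t)/d)^2\le4t/m$ for every $t$.

To verify the first two bounds, apply Doob's inequality in $d$ and symmetrize. Given the $U_i$, the symmetrized process in $t$ is a simple random walk whose number of steps is $\mathrm{Bin}(m,b-a)$. A second application of Doob's inequality gives the claim. The last bound is Doob's inequality for the reverse martingale $S_d(t)/d$.

**A short range of levels.** Let $0<p\le1/2$, let $N\ge1/p$ be an integer, and put
$$
R:=\sqrt{Np},\qquad L:=\log(2Np).
$$
Call $I=[a,b]$ *short* if $I\subset[p/4,5p/4]$ and $b-a\le p/L^2$. For a short interval $I$, a sign $s\in\{-1,1\}$ and $h\ge1$, define
$$
X_d:=\sup_{t\in I}sS_d(t),\qquad T:=\frac NR\,\min_{1\le d\le N}\frac{X_d+h}{d}.
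$$

**Lemma 2.1.** *The following bounds hold for $u\ge1$.*

**(i)** $\mathbb P(T\ge-u)\le Cuh/R$.

**(ii)** $\mathbb P(T\ge u)\le Cu^{-4}h/R$, *provided that $h\le R$.*

**(iii)** *Let $T',T''$ be independent variables of this form, with the same $N,p$, with $h=1$, and with arbitrary signs and short intervals. For $K\ge0$,*
$$
\mathbb P(T'+T''\ge-K)\le\frac C{R^2},\qquad
\mathbb P\bigl(T'+T''\ge-K,\ \max(T',T'')\ge u\bigr)\le\frac{C}{u^3R^2}.
$$

Thus the upper envelope of the walks in a short interval obeys the same survival bound as a single walk. The proof uses Harris' inequality, which says that two functions of independent variables are nonnegatively correlated if they are coordinatewise monotone in the same direction. Converting a martingale bound into a survival probability in this way is an idea used by Denisov, Sakhanenko and Wachtel (2018).

**Proof of Lemma 2.1.** For part (i) we may assume $u\le R$. Let
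$$
V_d:=h+X_d+uRd/N,\qquad\tau:=\min\{d\ge1:V_d<0\},
$$
so that $\{T\ge-u\}=\{\tau>N\}$. Put $d_j:=2^j\lfloor1/p\rfloor$ and $q_j:=\mathbb P(\tau>d_j)$, and note that $2^{j-1}\le d_jp\le2^j$. Let $j_*\ge0$ be the largest $j$ with $d_j\le N/u^2$. Then $2^{j_*}\asymp R^2/u^2$ and $j_*\le CL$.

All $V_d$ are monotone in the $U_i$, in the same direction. For $d=d_j$, Harris' inequality gives
$$
\mathbb E(V_d1_{[\tau>d]})\ \ge\ q_j\,\mathbb EV_d^+\ \ge\ q_j\,\mathbb E|S_d(a)|/2\ \ge\ c\,2^{j/2}q_j .
$$
The last step uses Hölder's inequality with $\mathbb ES_d(a)^2\ge c2^j$ and $\mathbb ES_d(a)^4\le C4^j$.

On the other hand, $V_\tau\ge-1$ and $\mathbb ES_{\tau\wedge d}(a)=0$, so
$$
\mathbb E(V_d1_{[\tau>d]})\le1+h+\mathbb E\sup_{t\in I}|S_{\tau\wedge d}(t)-S_{\tau\wedge d}(a)|+\frac{uR}N\,\mathbb E(\tau\wedge d).
$$
Split time into the blocks $(0,d_0]$ and $(d_i,d_{i+1}]$, $0\le i<j$. The block $(d_i,d_{i+1}]$ contributes only on $\{\tau>d_i\}$, and this event is independent of the variables in that block. By Fact 3, its contribution to the last two terms is at most $Cq_i(2^{i/2}/L+u2^i/R)$. The first block contributes at most $C$. Hence $v_j:=2^{j/2}q_j$ satisfies
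$$
v_j\le Ch+C\sum_{i<j}\Bigl(\frac1L+\frac{u2^{i/2}}R\Bigr)v_i .
$$
For $j\le j_*$ the coefficients have a bounded sum. The discrete Gronwall inequality yields
$$
q_j\le Ch2^{-j/2},\qquad 0\le j\le j_*.\tag{2}
$$
Taking $j=j_*$ proves (i).

For part (ii), use $\tau$ and $j_*$ as defined for $u=1$, so $d_{j_*}\le N<d_{j_*+1}$. Let
$$
\Delta_j:=\sup_{t\in I}|S_{d_{j+1}\wedge N}(t)-S_{d_j}(t)|.
$$
This variable is independent of $\{\tau>d_j\}$, and $\|\Delta_j\|_4\le C2^{j/2}$ by Fact 3 for the interval $[0,b]$. By (2),
$$
\|X_N^+1_{[\tau>N]}\|_4\le C+\sum_{j\le j_*}q_j^{1/4}\|\Delta_j\|_4\le Ch^{1/4}R^{3/4}.
$$
If $T\ge u$, then $\tau>N$ and $X_N\ge(u-1)R$. Markov's inequality proves (ii) for $u\ge2$, and (i) covers $u<2$.

For part (iii), the second probability is at most
$$
\sum_{j\ge0}\mathbb P(T'\ge2^ju)\,\mathbb P(T''\ge-K-2^{j+1}u)
$$
plus the same sum with $T',T''$ exchanged. By (i) and (ii), this is at most $Cu^{-3}R^{-2}$. For the first probability, take $u=1$ and add $\mathbb P(T'\ge-K-1)\,\mathbb P(T''\ge-K-1)$. ∎

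**Two different levels.** For a single walk, optional stopping bounds the expected height on the event of survival by a constant. Requiring survival at a second level improves this by a small power.

**Lemma 2.2.** *Let $0<t<t'\le1/2$ and $mt\ge1$. Let $E$ be the event that $S_d(t)\ge-2$ and $S_d(t')\ge-2$ for all $d\le m$. Then*
$$
\mathbb E\bigl((3+S_m(t))1_E\bigr)\le C\,(mt)^{-c\sqrt{1-t/t'}} .
$$

The Brownian analogue is the exit problem for a wedge, solved by Spitzer (1958). Here we need constants which remain uniform as $t\to0$ and as the wedge opens to a half-plane.

**Proof of Lemma 2.2.** Let $\sigma^2:=t(1-t)$ and $\sigma'^2:=t'(1-t')$. The steps of the two walks have correlation $\varrho=t(1-t')/(\sigma\sigma')\in(0,\sqrt{t/t'}\,]$. So $\varepsilon:=\sqrt{1-\varrho}$ satisfies $(1-t/t')/2\le\varepsilon^2\le1$. Define
$$
P_d:=3+S_d(t),\quad P'_d:=3+\frac\sigma{\sigma'}S_d(t'),\quad\xi_d:=\frac{P_d+P_d'}2,\quad\zeta_d:=\frac{P_d-P'_d}2 .
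$$
The steps of $\xi$ and $\zeta$ are centered, uncorrelated and bounded by one. Their variances are $\sigma^2(1+\varrho)/2$ and $\sigma^2\varepsilon^2/2$. Let $\tau$ be the first time at which $\min(P_d,P_d')<1$. Then $E\subset\{\tau>m\}$, and $\xi_d\ge|\zeta_d|$ for all $d\le\tau$.

*Claim.* There are absolute constants $r_0,c_0>0$ with the following property. Let $r\ge4$ and $\varepsilon r\ge r_0$, and start the walk in any state with $\min(P_0,P_0')\ge1$ and $\xi_0\in[r,r+1]$. Then, with probability at least $c_0$, the time $\tau$ occurs before $\xi$ reaches $2r$, and $\xi_\tau\ge\varepsilon r/2$.

To prove this, consider the process
$$
\Bigl(\frac{\xi_d-\xi_0}r,\ \pm\frac{\zeta_d-\zeta_0}{\varepsilon r}\Bigr),\qquad d=\lfloor wr^2/\sigma^2\rfloor,\quad0\le w\le2,
$$
with the sign chosen so that $\pm\zeta_0\ge0$. Let $\mathcal T$ be the event that, uniformly and in both coordinates, it stays at distance less than $1/4$ from the polygonal path visiting $(0,0),(0,2),(-2,2)$ at times $w=0,1,2$.

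Any sequence of parameters with $\varepsilon r\to\infty$ has a subsequence along which $\varrho$ converges. The rescaled steps tend to zero uniformly. By Donsker's theorem for triangular arrays, the process converges along this subsequence to a Brownian motion with independent coordinates and variances in $[1/2,1]$. This limit gives $\mathcal T$ positive probability. Hence there are $r_0,c_0>0$ such that $\mathbb P(\mathcal T)\ge c_0$ whenever $\varepsilon r\ge r_0$.

On $\mathcal T$, the walk $\xi$ stays below $2r$ and ends below zero, so $\tau$ occurs. If it occurs during the first leg of the path, then $\xi_\tau\ge3r/4$. Otherwise $\xi_\tau\ge|\zeta_\tau|\ge\varepsilon r$. This proves the claim.

Now start at $P_0=P_0'=3$. For $j\ge2$, let $\theta_j$ be the first time with $\xi_d\ge2^j$, and let $\pi_j:=\mathbb P(\theta_j<\tau)$. Optional stopping between $\theta_j$ and $\theta_{j+1}\wedge\tau$, together with the claim, gives
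$$
(2^j+1)\pi_j\ \ge\ 2^{j+1}\pi_{j+1}+c_0\varepsilon2^{j-1}\pi_j\,1_{[\varepsilon2^j\ge r_0]} .
$$
Since $\varepsilon\log(r_0/\varepsilon)$ is bounded, iteration yields $\pi_j\le C2^{-j}e^{-c_0\varepsilon j/2}$. Wald's identity for second moments gives $\mathbb E(\tau\wedge\theta_j)\le C4^j/t$. Using optional stopping once more,
$$
\mathbb E(\xi_m1_{[\tau>m]})\le(2^j+1)\pi_j+2^j\,\mathbb P(\tau\wedge\theta_j>m)\le Ce^{-c_0\varepsilon j/2}+\frac{C8^j}{mt}.
$$
Choose $j=2+\lfloor\frac14\log_2(mt)\rfloor$, and note that $P_m\le2\xi_m$ on $E$. ∎

**Consequences for a fixed index.** We now translate the two lemmas into bounds for the events $B_k(y)$.

**Corollary 2.3.** *Let $2\le N<k\le n-N$, and put $G:=F_{k-N}$ and $H:=F_{k+N}$.*

**(i)** *Let $1/N\le p\le1/2$. If $p/4\le H\le G\le5p/4$ and $G-H\le\sqrt{p/N}$ on an interval $J$, then*
$$
\mathbb P\Bigl(\bigcup_{y\in J}B_k(y)\Bigr)\le\frac{C\log^2(2Np)}N .
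$$

**(ii)** *Suppose that $N^{-1/4}\le G\le1/2$ and $G-H\le K\sqrt{G/N}$ on an interval $J$. Let $\nu$ be a measure on $J$ with $\nu(dy)\le d\log G(y)$. Then*
$$
Z_k:=\int_J1_{B_k(y)}\,\nu(dy)\qquad\text{satisfies}\qquad\mathbb EZ_k^2\le\frac{C\,\nu(J)}{N\log^2N}.
$$

**Proof.** Define $S'_d$ and $S''_d$ like $S_d$, using $U_{k-1},\dots,U_{k-N}$ and $U_{k+1},\dots,U_{k+N}$, respectively. Suppose that $B_k(y)$ occurs, and let $\alpha\ge0$ be the right-hand side of (1) for $\boldsymbol z(y)$. Then $U_k\le G(y)$, and for $1\le d\le N$,
$$
S_d'(G(y))+1\ge(\alpha-G(y))\,d,\qquad-S''_d(H(y))\ge(H(y)-\alpha)\,d.\tag{3}
$$
Let $T'$ correspond to $S'$, the sign $+1$ and a short interval containing $G(y)$. Let $T''$ correspond to $S''$, the sign $-1$ and a short interval containing $H(y)$. Take $h=1$ in both. Then (3) implies
$$
T'+T''\ge-(G(y)-H(y))\sqrt{N/p}.\tag{4}
$$
The variables $U_k,T',T''$ are independent.

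For part (i), divide $J$ into at most $CL^2$ intervals on each of which $G+H$ varies by at most $p/L^2$. On each of them, both $G$ and $H$ take values in a short interval. By (4) and Lemma 2.1(iii), each contributes at most $(5p/4)\,C/R^2\le C/N$.

For part (ii), we first show that for $y,y'\in J$ with $t:=G(y)<t':=G(y')$,
$$
\mathbb P\bigl(B_k(y)\cap B_k(y')\bigr)\le CN^{-1-c\sqrt{1-t/t'}}.\tag{5}
$$
We may assume that $N$ is large. Use $p=t$ and the short intervals $\{t\}$ and $\{H(y)\}$, and let $m:=\lfloor N^{1/3}\rfloor$.

By Hoeffding's inequality, $S_N''(H)/N\ge-N^{-1/3}/2$ at both $y$ and $y'$, outside an event of probability at most $2\exp(-N^{1/3}/2)$. This probability is negligible in (5). Outside that event, if $B_k(y)\cap B_k(y')$ occurs, the second inequality in (3) gives $\alpha\ge G-1/m$ at both thresholds. The first inequality then shows that $S'$ satisfies the event $E$ of Lemma 2.2. As $mt\ge N^{1/12}/2$, that lemma gives
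$$
\mathbb E\bigl((3+S'_m(t))1_E\bigr)\le C\kappa,\qquad\kappa:=N^{-c\sqrt{1-t/t'}}.
$$
Let $u\ge1$ and condition on the first $m$ steps of $S'$. On $E$, apply Lemma 2.1(i) to the remaining $N-m$ steps with $h=3+S'_m(t)+u$. This choice of $h$ suffices because $Rm/N\le1$. We obtain
$$
\mathbb P(E,\ T'\ge-u)\le C\kappa u^2/R .
$$
Distinguishing whether $\max(T',T'')<u$ or not, Lemma 2.1 now yields
$$
\mathbb P(E,\ T'+T''\ge-K)\le C(\kappa u^3+u^{-3})/R^2 .
$$
Take $u=\kappa^{-1/6}$ and multiply by $\mathbb P(U_k\le t)=t$. Since $R^2=Nt$, this proves (5).

Finally, integrate (5), substituting $w=\log(t'/t)$:
$$
\mathbb EZ_k^2\le\frac{C\nu(J)}N\int_0^{\log N}N^{-c\sqrt{1-e^{-w}}}\,dw\le\frac{C\nu(J)}{N\log^2N}.\qquad∎
$$

## 3 The number of fitted distributions

### 3.1 General bounds

**An upper bound.** Some restriction on the $F_i$ is needed, because $D_n=n$ if their supports lie in disjoint intervals. We assume that for some $\gamma\in[0,1]$ and some numbers $\lambda_1\le\dots\le\lambda_n$,
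$$
F_i-F_j\le(\lambda_j-\lambda_i)\,\min(F_i,1-F_j)^\gamma\qquad\text{for all }i<j.\tag{6}
$$
For $\gamma=0$ this is a Lipschitz condition in the Kolmogorov distance. Larger values of $\gamma$ require the distribution functions to vary less in their tails.

**Theorem 3.1.** *Under (6), with $\Lambda:=\lambda_n-\lambda_1$,*
$$
\mathbb ED_n\le C\log^4n+C\cdot\begin{cases}
(n\Lambda^2)^{1/3}\log^2n&\text{if }\gamma>1/2,\\
(n\Lambda^2)^{1/3}\log^3n&\text{if }\gamma=1/2,\\
(n^{1-\gamma}\Lambda)^{1/(2-\gamma)}&\text{if }\gamma<1/2.
\end{cases}
$$

**Proof.** Put $\bar F_k:=(F_k+F_{k+1})/2$. Replacing $Y_i$ by $-Y_{n+1-i}$ preserves (6) and exchanges upper and lower tails. It therefore suffices to count the indices $k$ for which $B_k(y)$ occurs at some $y$ with $\bar F_k(y)\le1/2$.

For any $p$, a break at $k$ with $\bar F_k(y)\le p$ requires $U_k\le2p$. So thresholds with $\bar F_k(y)\le1/n$ contribute at most $2$ to the expected count. The other thresholds are covered by the intervals
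$$
J_{k,p}:=\{y:p/2<\bar F_k(y)\le p\},\qquad p=2^{-j},\quad1\le j\le\lceil\log_2n\rceil .
$$
Fix such a $p$. For $M\in\{16,32,64,\dots\}$ write $N=M/p$, and call $M$ *good for $k$* if
$$
N<k\le n-N\qquad\text{and}\qquad\lambda_{k+N}-\lambda_{k-N}\le\frac{p^{1-\gamma}}{2\sqrt M}.
$$
In that case, (6) shows that $g:=F_{k-N}-F_{k+N}$ satisfies
$$
g\le\frac{p^{1-\gamma}(p+g)^\gamma}{2\sqrt M}\le\frac{p+g}{2\sqrt M}\qquad\text{on }J_{k,p}.
$$
Hence $g\le p/\sqrt M=\sqrt{p/N}\le p/4$ there, and Corollary 2.3(i) applies.

Let $M_k$ be the smallest $M$ which is not good for $k$. Then
$$
\mathbb P\Bigl(\bigcup_{y\in J_{k,p}}B_k(y)\Bigr)\le\frac{Cp\log^2M_k}{M_k}.
$$
Indeed, if $M_k>16$ we apply the corollary with $M_k/2$, and if $M_k=16$ we use the bound $2p$.

Since $\sum_k(\lambda_{k+N}-\lambda_{k-N})\le2N\Lambda$, a given $M$ fails to be good for at most $\min(n,\,2N+4N\Lambda p^{\gamma-1}\sqrt M)$ indices. Consequently,
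$$
\mathbb ED_n\le C+C\sum_{p,M}\log^2M\,\min\Bigl(\frac{np}M,1\Bigr)+C\sum_{p,M}\log^2M\,\min\Bigl(\frac{np}M,\ \Lambda p^{\gamma-1}\sqrt M\Bigr).
$$
The first sum is $O(\log^4n)$. It remains to bound the second.

Let $\gamma\ge1/2$. We may assume $\Lambda\ge n^{-1/2}$, because increasing $\Lambda$ to this value does not change the order of the asserted bound. For fixed $p$, the two terms in the minimum coincide at a value $M\le n$, and the minimum decays geometrically on both sides of this value. The sum over $M$ is thus at most
$$
C(n\Lambda^2p^{2\gamma-1})^{1/3}\log^2n .
$$
Summation over $p$ gives the first two cases.

If $\gamma<1/2$, sum over $p$ first. For fixed $M$, the same geometric decay gives at most
$$
C\log^2M\,\bigl(n^{1-\gamma}\Lambda M^{\gamma-1/2}\bigr)^{1/(2-\gamma)},
$$
and this is summable over the dyadic values of $M$. ∎

**Lower bounds.** Since $Z_k>0$ implies $B_k$, the Cauchy–Schwarz inequality shows that for any index set $\mathcal K$,
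$$
\sum_{k\in\mathcal K}1_{B_k}\ \ge\ \Bigl(\sum_{k\in\mathcal K}Z_k\Bigr)^2\Big/\sum_{k\in\mathcal K}Z_k^2,\tag{7}
$$
where $0/0:=0$. The denominator is controlled by Corollary 2.3(ii), and the numerator can be studied one threshold at a time. Second moments of occupation times are a standard tool for exceptional times of dynamical random walks; see Benjamini et al. (2003) for that model, and Fontes et al. (2009) for walks staying above square-root boundaries. Here the threshold plays the role of dynamical time.

**Theorem 3.2.** **(i)** *If $F_1=\dots=F_n$, then $\mathbb ED_n\asymp\log^4n$, and $D_n/\log^4n$ is bounded away from $0$ and $\infty$ in probability.*

**(ii)** *For every $n$, the case $F_1=\dots=F_n$ minimizes $\mathbb ED_n$ among all continuous $F_1\ge\dots\ge F_n$.*

**Proof.** The upper bounds in (i) follow from Theorem 3.1 with $\Lambda=0$. For the lower bounds, note that $D_n$ depends only on the ranks of the responses, so we may take $Y_i=U_i$. We may also assume that $n$ is large. Let
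$$
J:=[n^{-1/10},1/2],\qquad\nu(dy):=dy/y,\qquad\mathcal K:=\{k:\min(k,n-k)\ge\sqrt n\}.
$$
Corollary 2.3(ii) with $N=\min(k,n-k)-1$ gives
$$
\mathbb E\sum_{k\in\mathcal K}Z_k^2\le\frac C{\log n}\sum_{k\in\mathcal K}\frac1{\min(k,n-k)}\le C.\tag{8}
$$

Now fix $y\in J$ and apply Fact 2. Call a cycle long if its length is at least $\sqrt n$. The expected number of cycles of length $\ell$ is $1/\ell$, and the expected number of ordered pairs of distinct cycles of lengths $\ell,\ell'$ is at most $1/(\ell\ell')$. So the number of long cycles has mean $(\frac12+o(1))\log n$, and its variance is at most its mean.

Given the permutation, two long cycles have equal averages with probability at most $C(\sqrt n\,y)^{-1/2}\le Cn^{-1/5}$, by the usual bound on binomial point probabilities. The expected number of such coincidences is therefore $O(n^{-1/5}\log^2n)$. Hence, with probability $1-o(1)$ uniformly in $y\in J$, the fit $A(\boldsymbol z(y))$ has at least $1+\frac14\log n$ level sets of size at least $\sqrt n$. The right endpoints of all but the last of them belong to $\mathcal K$.

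By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds on a set of thresholds of $\nu$-measure at least $\nu(J)/2$. In that case $\sum_{k\in\mathcal K}Z_k\ge c\log^2n$. Together with (7) and (8), this gives an absolute constant $c_1>0$ such that
$$
\mathbb P(D_n\ge c_1\delta\log^4n)\ge1-\delta-o(1)\qquad\text{for every }\delta\in(0,1).
$$
This proves (i).

For (ii), fix $k$ and consider the i.i.d. responses $F_k^{-1}(U_i)$, $1\le i\le n$. Passing from them to the $Y_i$ can only increase $z_i(y)$ for $i\le k$ and decrease it for $i>k$. By (1), a break at $k$ is preserved. So $\mathbb P(B_k)$ is at least its value for i.i.d. responses, and that value does not depend on their continuous distribution. ∎

The next result treats a stretch of the design on which trend and noise balance over windows of $N$ observations.

**Theorem 3.3.** *Let $K\ge1$ and $0<\delta<1$. There are $c,N_0>0$, depending only on $K$ and $\delta$, with the following property. Let $N\ge N_0$, $m\ge N_0N$ and $\mathcal I=\{i_0,\dots,i_0+m\}\subset\{1,\dots,n\}$. Let $\nu$ be a measure on an interval $J$, and suppose that on $J$,*
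$$
N^{-1/4}\le F_i\le1/2\quad\text{and}\quad\nu(dy)\le d\log F_i(y)\qquad\text{for }i\in\mathcal I,
$$
$$
K^{-1}\le\sqrt N\,\bigl(\sqrt{F_i}-\sqrt{F_{i+N}}\bigr)\le K\qquad\text{for }i,\,i+N\in\mathcal I .
$$
*Then, with probability at least $1-\delta$, the set $\mathcal I$ contains at least $c\,(m/N)\,\nu(J)\log^2N$ breaks.*

**Proof.** Let $\mathcal K:=\{i_0+N,\dots,i_0+m-N\}$. For $k\in\mathcal K$, Corollary 2.3(ii) applies with $4K$ in place of $K$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_{k\in\mathcal K}Z_k^2\le\frac{Cm\,\nu(J)}{N\log^2N}.\tag{9}
$$

Fix $y\in J$ and $i\in\mathcal K$, and omit the argument $y$. By Fact 1,
$$
\min_{a\le i}\bar z_{a:i+N}\ \le\ \hat F_i\ \le\ \max_{b\ge i}\bar z_{i-N:b}.
$$
On the left we may replace each $z_j$ by $1_{[U_j\le F_{i+N}]}$, and on the right by $1_{[U_j\le F_{i-N}]}$. Now use the last bound in Fact 3 and the inequality $|\sqrt w-\sqrt t|\le|w-t|/\sqrt t$. For any $v>0$, with probability at least $1-8/v^2$,
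$$
\sqrt{F_{i+N}}-v/\sqrt N\ \le\ \sqrt{\hat F_i}\ \le\ \sqrt{F_{i-N}}+v/\sqrt N .
$$
Let $\ell$ be a positive integer and suppose that $i':=i+(\ell+2)N\in\mathcal K$. Then $\sqrt{F_{i+N}}-\sqrt{F_{i'-N}}\ge\ell/(K\sqrt N)$. Taking $v=\ell/(3K)$ gives
$$
\mathbb P\bigl(\hat F_i(y)=\hat F_{i'}(y)\bigr)\le144K^2/\ell^2.
$$
Choose $\ell$ so that this is at most $\delta/4$.

For $N_0$ large, $\mathcal K$ contains at least $cm/N$ disjoint cells $\{i,\dots,i'-1\}$ of this kind. For each cell and each $y\in J$, the cell contains an index $k$ satisfying $B_k(y)$ with probability at least $1-\delta/4$. Summing over cells, integrating over $y$ and using Markov's inequality, we get
$$
\sum_{k\in\mathcal K}Z_k\ge c\,(m/N)\,\nu(J)
$$
with probability at least $1-\delta/2$. Combine this with (7) and (9). ∎

### 3.2 Application to regression models

From now on, constants may depend on the model. For random covariates, we sort the sample by covariate and apply the preceding results conditionally.

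**Corollary 3.4.** **(i)** *Let $Y_i=\theta i/n+e_i$ with independent standard Gaussian errors. Uniformly in $\theta\in[0,1]$,*
$$
\mathbb ED_n\asymp\log^4n+(n\theta^2)^{1/3}\log^2n .
$$

**(ii)** *Consider $n$ independent pairs $(X,Y)$ from either simulation model of Henzi, Mösching and Dümbgen (2022):*

- *a bivariate Gaussian distribution with correlation $\rho\in(0,1)$;*
- *$X$ uniform on $(0,10)$ and, given $X=x$, $Y$ gamma distributed with shape $\sqrt x$ and scale $2+(x-5)/\sqrt{2+(x-5)^2}$.*

*Then $D_n$ is of exact order $n^{1/3}\log^2n$, in expectation and in probability.*

**(iii)** *Let $Y_i=i/n+e_i$ with independent Weibull errors, $\mathbb P(e_i>v)=\exp(-v^\beta)$ for $v\ge0$. Then*
$$
\mathbb ED_n\asymp\begin{cases}
n^{1/3}\log^2n&\text{if }\beta>2,\\
n^{1/3}\log^3n&\text{if }\beta=2,\\
n^{1/(1+\beta)}&\text{if }1\le\beta<2.
\end{cases}
$$

By part (i), a linear trend changes the order of $\mathbb ED_n$ only when $\theta$ is of larger order than $n^{-1/2}\log^3n$. By part (iii), each of the three regimes of Theorem 3.1 is attained, including its logarithmic factor.

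**Proof of Corollary 3.4.** *Upper bounds.* Suppose that the conditional distribution functions satisfy
$$
|\partial_xF_x|\le g(x)\min(F_x,1-F_x)^\gamma.
$$
Then (6) holds with $\lambda_i=\int_{x_1}^{x_i}g$. In the Gaussian and gamma models, $\partial_xF_x(y)$ is the expectation of the centered score times $1_{[Y\le y]}$. By Hölder's inequality, we may take $\gamma=3/4$ and let $g(x)$ be the $L^4$ norm of the score. In (i) this gives $\Lambda\le C\theta$, and Theorem 3.1 applies.

In the Gaussian model of (ii), $g$ is constant, and we cut the covariate axis into unit intervals. In the gamma model, with shape $a(x)$ and scale $s(x)$, the score is
$$
a'\bigl(\log(Y/s)-\psi(a)\bigr)+(s'/s)(Y/s-a),
$$
where $\psi$ is the digamma function. The fourth central moment of $\log(Y/s)$ is $\psi'''(a)+3\psi'(a)^2\le Ca^{-4}$. Hence $g(x)\le C/x$, and we cut the axis at the points $10\cdot2^{-j}$.

In both cases $\Lambda\le C$ on every piece. The numbers $n_j$ of observations in the pieces satisfy
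$$
\sum_j\mathbb P(n_j>0)\le C\log n,\qquad\sum_j(\mathbb En_j)^{1/3}\le Cn^{1/3}.
$$
The remark after Fact 1, Theorem 3.1 and Jensen's inequality give $\mathbb ED_n\le C\log^5n+Cn^{1/3}\log^2n$.

In (iii), the error distribution function $F$ has a density bounded by $C\min(F,1-F)^{1-1/\beta}$. So Theorem 3.1 applies with $\gamma=1-1/\beta$ and $\Lambda\le C$.

*Lower bounds.* In (i), Theorem 3.2 supplies the term $\log^4n$, which suffices when $n\theta^2$ is bounded. When $n\theta^2$ exceeds a large constant, apply Theorem 3.3 with $m=n-1$, $N=\lceil(n/\theta)^{2/3}\rceil$, $J=[-2,-1]$ and $\nu(dy)=c\,dy$.

In (ii), and in (iii) with $\beta>2$, there is a compact rectangle on which $F_x(y)$ is continuously differentiable with
$$
0<F_x(y)\le1/2,\qquad\partial_xF_x(y)<0<\partial_yF_x(y).
$$
Put $N=\lceil n^{2/3}\rceil$. The covariate side of the rectangle contains at least $cn$ design points, and $x_{i+N}-x_i\asymp N/n$ uniformly among them. For the random designs this holds with probability tending to one, by Chernoff's inequality and a union bound. Theorem 3.3 with $\nu(dy)=c\,dy$ gives the claim.

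For $\beta=2$, keep this $N$, and put $s:=n^{-1/13}$ and $m:=\lfloor ns\rfloor$. On $(0,3/4]$ we have
$$
v^2/2\le F(v)\le1/2,\qquad(\sqrt F)'(v)\asymp1,\qquad(\log F)'(v)\ge c/v.
$$
For large $n$, Theorem 3.3 thus applies to every index interval $\{i_0,\dots,i_0+m\}$, with
$$
J=i_0/n+[2s,3/4],\qquad\nu(dy)=\frac{c\,dy}{y-i_0/n}.
$$
Here $\nu(J)\asymp\log n$. Adding expectations over $\lfloor n/(m+1)\rfloor$ disjoint index intervals gives $\mathbb ED_n\ge cn^{1/3}\log^3n$.

For $\beta<2$, let $s:=n^{-1/(1+\beta)}$ and $y:=k/n+s$. By (1), $k$ is a break if $Y_k\le y<\min_{i>k}Y_i$. This event has probability at least $F(s)\exp(-ns^{1+\beta})\ge cs^\beta$. Summing over $k$ gives $\mathbb ED_n\ge cn^{1/(1+\beta)}$. ∎

**Limiting constants.** The proofs determine orders of magnitude only. Whether $D_n/\log^4n$ converges to a constant for i.i.d. responses remains open, as does the corresponding question for $D_n/(n^{1/3}\log^2n)$ in regular models.
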